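# Below $\mu_0n$: the critical minimum degree of Kuramoto networks is $\mu_0n-n^{1/5+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many neighbors must each of $n$ identical Kuramoto oscillators have to guarantee synchrony? O'Keeffe proved that $0.717n$ suffice. He and Huang then found the sharp coefficient $\mu_0=0.6929077\ldots$, with the sufficient minimum degree $\mu_0n-1$. We lower this requirement by a power of $n$ and find the exact exponent. For every $\varepsilon>0$ and all sufficiently large $n$, minimum degree $\mu_0n-n^{1/5-\varepsilon}$ forces global synchronization on simple graphs, while $\mu_0n-n^{1/5+\varepsilon}$ does not. The first half takes O'Keeffe's computer-verified certificates as input, together with Huang's theorem on square equilibria. The second half is a direct construction. The exponent comes from Roth's theorem: the densest stable states need an irrational ratio of two angles, which a finite graph can only approximate.

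> **The densest known networks that resist synchrony hold their oscillators in four groups a quarter turn apart, with three of the groups slightly split. We show that all nearly optimal networks split in the same proportions, and that a finite network cannot get those proportions exactly right. Each oscillator's displacement is set by a whole number, the difference between its numbers of neighbors ahead and behind. Small numbers give the wrong proportions, and large ones waste links. The best compromise costs about $n^{1/5}$ neighbors when $n$ is large.**

**Table I.** Minimum degrees that allow a stable nonsynchronous state (left) or forbid one (right). Entries involving $\varepsilon$ or $o(n)$ are asymptotic.

| year | allowed at | ref. | year | forbidden from | ref. |
|---|---|---|---|---|---|
| | | | 2012 | $0.9395(n-1)$ | [1] |
| | | | 2021 | $\tfrac34(n-1)$ | [2] |
| 2022 | $\tfrac{11}{16}n-o(n)$ | [9] | 2026 | $(\tfrac34-c)n$, some $c>0$ | [3] |
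| | | | 2026 | $0.717n-1$ | [4, 5] |
| 2026 | $\mu_0n-o(n)$ | [6] | 2026 | $\mu_0n-1$ | [7, 8] |
| this work | $\mu_0n-n^{1/5+\varepsilon}$ | | this work | $\mu_0n-n^{1/5-\varepsilon}$ | |

## I. Introduction

Let $G$ be a simple graph on $n$ vertices, with minimum degree $\delta$. The homogeneous Kuramoto model on $G$ is
$$\dot\theta_a=\sum_{b\sim a}\sin(\theta_b-\theta_a). \tag{1}$$
Its trajectories descend the energy
$$V(\theta)=\sum_{\text{links }ab}\bigl[1-\cos(\theta_a-\theta_b)\bigr]. \tag{2}$$
A *stable state* is a local minimum of $V$. We call $G$ *globally synchronizing* if almost every initial condition converges to a state with all phases equal.

Table I summarizes the search for the degree that rules out every stable state but sync. Kassabov, Strogatz and Townsend reached the fraction $3/4$ [2], and Lepsveridze and Zhang showed that it is not optimal [3]. O'Keeffe proved the explicit bound $0.717$, first for stable states [4] and then for the dynamics [5]. He also built stable nonsynchronous states at fractions approaching
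$$\mu_0=\frac{4+2q_*}{7+q_*}=0.6929077\ldots,$$
where $q_*=0.6505691\ldots$ is the positive root of the irreducible polynomial [6]
$$9q^8+72q^7+288q^6+448q^5+470q^4+88q^3-208q^2-128q-15.$$
Finally, O'Keeffe [7] and Huang [8] independently proved that $\delta+1\ge\mu_0n$ suffices.

The coefficient of $n$ is therefore settled. We show that the degree requirement can still be lowered, and by how much.

**Theorem 1 (Main result).** *For every $\varepsilon>0$ there is an $n_0$ such that the following hold for all $n\ge n_0$.*

*(a) If a simple graph on $n$ vertices has $\delta\ge\mu_0n-n^{1/5-\varepsilon}$, then all its stable states are synchronized, and it is globally synchronizing.*

*(b) Some simple graph on $n$ vertices with $\delta\ge\mu_0n-n^{1/5+\varepsilon}$ has a nonsynchronous stable state that attracts an open set.*

So the largest minimum degree of an $n$-vertex graph that fails to synchronize, in either sense, is
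$$\mu_0n-n^{1/5+o(1)}.$$
Part (a) uses the certificates of Ref. [7], in the form quoted as Theorem 2, and the results on square states quoted in Sec. VI. The number $n_0$ is not effective.

The exponent has a short explanation. A nearly optimal stable state has three groups split by small angles, and the middle group must be split $\lambda=1.398278\ldots$ times as widely as its two neighbors. On a graph, these angles are nearly integer multiples of a common unit of order $1/n$. If the integers have size $k$, the splitting costs about $k$ neighbors. Their ratios miss $\lambda$ by at least about $k^{-2}$, and the squared error costs about $n/k^4$ neighbors. The two costs balance at $k=n^{1/5}$.

Several ingredients come from earlier work. The split states and the number $\lambda$ are from Ref. [6], which also observes that splitting costs degree at first order within that family. Treating main and stray oscillators with different trial rotations is the strategy of Refs. [3, 4], and Ref. [4] suggests rescaling the offsets. Huang [8, Sec. 5] localizes the group masses of near-square minima at degree at least $\mu_0$. Our contributions are a rigidity estimate below $\mu_0$, the arithmetic obstruction, and a construction that matches it.

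## II. From networks to groups and offsets

*Macrostates.* Following Refs. [4, 7], a *macrostate* $T$ consists of finitely many clusters with masses $x_a$ summing to one, phases $\theta_a$, and symmetric link densities $P_{ab}\in[0,1]$. Its degree is $\mu(T)=\min_a\sum_bx_bP_{ab}$. It is *linearly stable* if
$$\sum_bx_bP_{ab}\sin(\theta_b-\theta_a)=0,\qquad \sum_{a,b}x_ax_bP_{ab}\cos(\theta_a-\theta_b)(f_a-f_b)^2\ge0$$
for every $a$ and every real vector $f$. A state of a graph is a macrostate with one cluster per vertex and degree $\delta/n$. It is linearly stable exactly when it is an equilibrium with positive semidefinite Hessian.

*Groups and width.* Rotate so that $\sum_ax_ae^{4i\theta_a}$ is real and nonnegative. Write $\theta_a=j\pi/2+t_a$ with $|t_a|\le\pi/4$. Then $a$ belongs to the *group* $B_j$, with $j$ taken modulo four, and $t_a$ is its *offset*. The *width* $h\ge0$ is given by
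$$h^2=\sum_ax_a\sin^2t_a\cos^2t_a .$$
The *square states* are those with $h=0$. We view a phase as a point $(j,t)$ in the disjoint union of four closed sectors, and continuity refers to this space.

*The critical ratio.* Put $p=(1+q_*)/2=0.8252846\ldots$ and $r=1-p$, so that $\mu_0=(1+2p)/(3+p)$. The ratio $\lambda=1.3982781\ldots$, called $w_*$ in Ref. [6], satisfies
$$2+\lambda^2=2(2p-r\lambda)^2=2r^2\lambda^2+4(p\lambda-r)^2. \tag{3}$$
These relations are equivalent to Eq. (10) of that paper. They give $p^2\lambda^2=2p^2-r^2$. Hence $\lambda$ is algebraic, and it is irrational because $p$ has degree eight. By Roth's theorem [10], for every $\varepsilon>0$ there is $c>0$ with
$$(\lambda k+l)^2\ge c\,|k|^{-2-\varepsilon}\qquad(k,l\in\mathbb Z,\ k\ne0). \tag{4}$$

Throughout, $0<\varepsilon<1/5$ is fixed, and $c$ denotes small positive constants.

## III. How the regimes fit together

Call a sequence of graphs with $n\to\infty$ *exceptional* if each has $\delta\ge\mu_0n-n^{1/5-\varepsilon}$ and carries a linearly stable state with $h>0$. The main task is to show that no such sequence exists.

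Section IV shows that its width would have to tend to zero. Section V excludes that possibility. Section VI recalls what happens at $h=0$, and Sec. VII describes the networks for part (b). The two long calculations are in the Appendixes.

## IV. Far from the square states ($h$ bounded below): certificates

We use two statements from O'Keeffe's determination of $\mu_0$. Let $m=0.6929077063695863$, which is smaller than $\mu_0$.

**Theorem 2 (O'Keeffe [7, Secs. III and IV]).**

*(a) A linearly stable macrostate with degree at least $m$ and $h>0$ has $h\le0.0101$. After a rotation by quarter turns, the masses of $B_0,B_1,B_2$ are each within $0.0061$ of $1/(3+p)$.*

*(b) Fix group masses and a width $h>0$ in this range. There are a continuous function $\beta$ of one phase, and a finite sum $R$ of products of continuous functions of one phase, with the following properties. Every macrostate $T$ as in (a) satisfies*
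$$2\mu(T)\sum_ax_a\beta(\theta_a)\le\sum_{a,b}x_ax_bR(\theta_a,\theta_b). \tag{5}$$
*With $\mu_0$ in place of $\mu(T)$, Eq. (5) fails for every finite distribution of phases with the fixed group masses and width.*

Part (a) collects the certificates that Ref. [7] runs at degrees at most $m$. Part (b) is its remaining certificate, M1, and Eq. (5) is its Eq. (14).

**Lemma 1 (Far region).** *Along an exceptional sequence, $h\to0$.*

*Proof.* For large $n$ we have $\delta/n\ge m$, so Theorem 2(a) applies. If the lemma fails, pass to a subsequence along which the phase distributions converge weakly to a measure $\pi$ of positive width. Take $\beta$ and $R$ for the group masses and width of $\pi$. The degrees are below $\mu_0$ by Ref. [7], so they tend to $\mu_0$. Equation (5) then gives
$$2\mu_0\int\beta\,d\pi\le\iint R\,d\pi\,d\pi .$$
Both sides depend only on the means of finitely many continuous functions. So do the group masses, the width and the choice of rotation. By Carathéodory's theorem, some finitely supported probability measure has the same means as $\pi$. This contradicts Theorem 2(b). ∎

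## V. Near the square states ($h\to0$): rigidity and rounding

**Theorem 3 (Near region).** *No exceptional sequence has $h\to0$ and group masses in the range of Theorem 2(a).*

Suppose that one does. We derive a contradiction in four steps.

*Step 1: main and stray oscillators.* From here on, give every vertex the mass
$$x=\frac{1+2p}{\mu_0n-n^{1/5-\varepsilon}}.$$
Each neighborhood then has mass at least $1+2p$. The total mass is $3+p+\eta$, where $\eta>0$ and
$$\eta\asymp n^{-4/5-\varepsilon}.$$
Write the group masses as $X_j=1+\xi_j$ for $j=0,1,2$ and $X_3=p+\xi_3$. For large $n$ we have $|\xi_0|,|\xi_1|,|\xi_2|\le0.024$. By the reflection $\theta\mapsto\pi-\theta$ we may assume $\xi_0\le\xi_2$. Put $p_j=(1+2p-X_j)/2$.

Let $s^2=\sum_axt_a^2$, so that $0<s\to0$. Fix a large constant $L$, chosen in Appendix A. Call $a$ *main* if $|t_a|\le Ls$, and *stray* otherwise. Set $\tau_a=t_a$ on main vertices and $\tau_a=0$ on strays, and define
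$$T_j=\sum_{B_j}x\tau_a,\qquad S_j=\sum_{B_j}x\tau_a^2,\qquad U=\sum_{\text{stray}}xt_a^2 .$$
The strays have total mass at most $U/(Ls)^2$, and $\sum_{\text{stray}}x|t_a|\le U/(Ls)$.

For $a\in B_j$, let $W_a^0$, $W_a^\pm$ and $o_a$ be the masses of its neighbors in $B_j$, $B_{j\pm1}$ and $B_{j+2}$. Give each pair of vertices the mass $x^2$. Let $\ell_j$ be the mass of links between $B_j$ and $B_{j+1}$, and $\Omega$ the mass of links between opposite groups. Summing the equilibrium equations and the degree bounds over $B_j$ gives
$$\ell_j-\ell_{j-1}=O(s^2+\Omega),\qquad \ell_j+\ell_{j-1}\ge2X_jp_j-\Omega. \tag{6}$$

At a single vertex, equilibrium and the degree bound give
$$\sum_{b\sim a}x\,[1\pm\sin(\theta_b-\theta_a)]\ge1+2p.$$
The bracket always lies in $[0,2]$, and on $B_{j\mp1}$ it is at most $(t_a-t_b)^2/2$. Extending the sum over the neighbors in $B_j$ to all of $B_j$, we find for main $a$
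$$W_a^\pm\ge p_j\pm\tfrac12X_j\tau_a-o_a-O\bigl(|T_j|+s^2+U/s\bigr). \tag{7}$$

*Step 2: the trial rotation.* Two sums over missing links measure departures from the optimal pattern:
$$\mathcal D=\sum_j\sum_{\substack{\{a,b\}\subset B_j\\ a\not\sim b}}x^2(\tau_a-\tau_b)^2,\qquad
\mathcal M=\sum_{\substack{a\in B_0\cup B_2,\ b\in B_1\\ a\not\sim b}}x^2(\lambda\tau_a+\tau_b)^2 .$$
The total defect is
$$\mathcal R=|\xi|s^2+S_3+\sum_jT_j^2+U+\Omega+\mathcal D+\mathcal M .$$

**Proposition 1.** *There are a fixed number $b_*$ and fixed homogeneous cubics $C_1,C_3$ such that, for large $n$,*
$$c\,\mathcal R\le\mathcal C_0-\mathcal C_2+O(\eta s^2+s^4), \tag{8}$$
*where*
$$\mathcal C_j=b_*\sum_{a\in B_j}x\tau_a^3+\sum_{i=1,3}\ \sum_{\substack{a\in B_j,\ b\in B_i\\ a\sim b}}x^2C_i(\tau_a,\tau_b).$$

The proof, in Appendix A, tests the Hessian on a trial rotation adapted to the group masses.

*Step 3: splitting costs degree.* Since $\mathcal C_j=O(s^3)$, Eq. (8) gives $\mathcal R=o(s^2)$. In particular, $\xi$ and the stray mass tend to zero.

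Rescale the offsets to $y_a=\tau_a/s\in[-L,L]$. Along a subsequence, their mass distribution on $B_j$ converges to a measure $\pi_j$. We may also assume that the distribution of $(y_a,y_b)$ over missing links between $B_j$ and $B_i$ converges to a measure $\nu_{ji}$.

Let $j\in\{0,2\}$. By Eq. (7), $\nu_{j3}=0$, and the marginals of $\nu_{j1}$ are at most $r\pi_j$ and $r\pi_1$. By Eq. (6), every $\ell_i$ is at most $X_0X_3+o(1)=p+o(1)$. So $\nu_{j1}$ has mass at least $r$, and both marginal bounds are equalities.

Because $\mathcal M=o(s^2)$, the measure $\nu_{j1}$ lives on the line $y_b=-\lambda y_a$. It is therefore determined by $\pi_1$. Hence $\nu_{01}=\nu_{21}$ and $\pi_0=\pi_2$, which gives
$$\mathcal C_0-\mathcal C_2=o(s^3). \tag{9}$$
Since $\sum_jS_j=s^2-U$ and $\mathcal R=o(s^2)$, we also obtain
$$\int y\,d\pi_0=0,\qquad\int y^2\,d\pi_0=\frac1{2+\lambda^2}. \tag{10}$$

We claim that $s=O(\eta)$. Otherwise $\eta=o(s)$ along a further subsequence, and Eqs. (8) and (9) give $\mathcal R=o(s^3)$. Then $|\xi|=o(s)$, so $X_3-p_0=o(s)$. For main $a\in B_0$, Eq. (7) and $W_a^-\le X_3$ now give
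$$\tfrac12X_0\tau_a\ge-o_a-o(s).$$
Since $\sum_{B_0}xo_a\le\Omega=o(s)$, the measure $\pi_0$ lives on $[0,L]$. This contradicts Eq. (10). Returning to Eq. (8), we conclude that
$$s=O(\eta),\qquad\mathcal R=O(\eta s^2). \tag{11}$$

*Step 4: offsets come in integer steps.* For a main vertex $a\in B_j$, with $j\in\{0,1\}$, let $k_a=(W_a^+-W_a^-)/x$. This is an integer. Put $k_a=0$ on strays. Equilibrium at a main vertex reads
$$xk_a=X_j\tau_a-T_j-\sum_{b\in B_j,\ b\not\sim a}x(\tau_a-\tau_b)+O(o_a+s^2+U/s).$$
By Eq. (11), $\Omega=O(\eta^3)=o(x^2)$. So there are no opposite links, and $o_a=0$. It follows that $|k_a|=O(ns)=O(n\eta)$. By Cauchy–Schwarz and Eq. (11),
$$\sum_{a\in B_0\cup B_1}x(xk_a-\tau_a)^2=O(\mathcal R+s^4)=O(\eta s^2).$$

Let $\sum'$ run over the missing links $ab$ with $a\in B_0$ and $b\in B_1$. The last estimate, the bound on $\mathcal M$ and Step 3 give
$${\sum}'x^4(\lambda k_a+k_b)^2=O(\eta s^2),\qquad{\sum}'x^4k_a^2=\Bigl(\frac r{2+\lambda^2}+o(1)\Bigr)s^2 .$$
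But Eq. (4) gives $(\lambda k_a+k_b)^2\ge c\,(n\eta)^{-4-\varepsilon}k_a^2$ for every term. Hence $\eta\ge c\,(n\eta)^{-4-\varepsilon}$, that is,
$$(n\eta)^{5+\varepsilon}\ge cn .$$
This is impossible, because $n\eta\asymp n^{1/5-\varepsilon}$ and $(1/5-\varepsilon)(5+\varepsilon)<1$. Theorem 3 follows. ∎

## VI. On the square states ($h=0$)

Here the known results need only connectedness, so they remain available below $\mu_0$.

**Lemma 2.** *Let $G$ be connected.*

*(a) (Lepsveridze and Zhang [3]; see also [4, Lemma 1].) A square state that is a local minimum of $V$ is synchronized.*

*(b) (Huang [8, Sec. 11].) The initial conditions that converge to nonsynchronous square equilibria form a set of measure zero.*

## VII. Networks that attain the exponent

**Proposition 2.** *For all large $n$, some $n$-vertex graph with $\delta\ge\mu_0n-n^{1/5+\varepsilon}$ has a nonsynchronous equilibrium whose Hessian is positive definite modulo rotations.*

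The proof, in Appendix B, modifies the split states of Ref. [6] in two ways.

First, each heavy group is cut into four pieces. The pieces use two rational approximations to $\lambda$, one from above and one from below. Their sizes are chosen so that the two errors cancel to first order.

Second, the net torque on a group must be tuned very finely, because the state is only barely stable. We do this inside the light group, which has links to spare. Eight interchangeable classes of vertices have adjustable degrees, and Lagrange's four-square theorem supplies the required precision.

## VIII. Proof of the main result

By Lemma 1 and Theorem 3, there is no exceptional sequence. So for large $n$, on every graph with $\delta\ge\mu_0n-n^{1/5-\varepsilon}$, each equilibrium with positive semidefinite Hessian is a square state. Such a graph is connected, since $\delta>n/2$. By Lemma 2(a), its stable states are synchronized.

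Every trajectory converges to an equilibrium, because $V$ is analytic [11]. The equilibria with a negative Hessian eigenvalue together attract a null set, by the center-stable manifold theorem (see Ref. [5]). Lemma 2(b) covers the other nonsynchronous equilibria. This proves part (a).

The equilibrium of Proposition 2 is a local minimum and is asymptotically stable modulo rotations. This proves part (b). ∎

> **What rests on computation?** Only Theorem 2, which enters through Lemma 1 and the starting range of the group masses. We use the certificates in the form given in Secs. III and IV of Ref. [7]. The value of the critical connectivity alone would not give Lemma 1. We have not rerun those certificates or rederived the auxiliary link inequalities built into them. Theorem 3 and Proposition 2 do not depend on them, and their numerical steps can be checked with a calculator.

## IX. Discussion

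*How large are the best counterexamples?* By Theorem 1 and Refs. [7, 8], the smallest nonsynchronizing graph with $\delta/(n-1)\ge\mu_0-\zeta$ has $\zeta^{-5/4+o(1)}$ vertices as $\zeta\downarrow0$. With real masses and link densities, seven clusters suffice for every $\zeta$ [6].

*Outlook.* Can the factor $n^{o(1)}$ be determined? Our proofs suggest that it fluctuates with the continued fraction of $\lambda$. It would also be useful to know the first $n$ at which the bound $\mu_0n-1$ can be improved. The compactness arguments and Roth's theorem give no estimate for it.

## Appendix A: Proof of Proposition 1

### 1. Group masses

Put $e=\eta+s^2+\Omega$. Equation (6) and $\ell_3\le X_0X_3$ give $X_kp_k\le X_0X_3+O(e)$. For $k=1,2$ this says
$$X_0(X_3-p_0)\ge(\xi_k-\xi_0)\Bigl(p-\tfrac12-\tfrac12(\xi_0+\xi_k)\Bigr)-O(e),$$
where $X_3-p_0=\eta-\tfrac12\xi_0-\xi_1-\xi_2$. The following deductions hold up to errors $O(e)$.

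For $k=2$ the last bracket exceeds $X_0/4$. Hence $X_3-p_0\ge(\xi_2-\xi_0)/4\ge0$.

We also have $X_3-p_0\ge\frac{13}{40}(\xi_1-\xi_0)$. This is clear if $\xi_1\le\xi_0$. Otherwise the previous inequality gives $6\xi_0+4\xi_1\le0$, so $\xi_0\le0$. The bracket for $k=1$ is then at least $\frac{13}{40}+\frac14\xi_0\ge\frac{13}{40}X_0$, as required.

By Hoffman's bound [12], $(\xi_0,\xi_1,\xi_2)$ is therefore within $O(e)$ of the polytope
$$\Pi:\quad\xi_0,\xi_1\ge-0.024,\quad\xi_0\le\xi_2,\quad\xi_0+4\xi_1+5\xi_2\le0,\quad7\xi_0+53\xi_1+40\xi_2\le0 .$$
Its vertices are the origin and the five points in Table II.

### 2. The trial rotation and its coefficients

Let $\varrho=r\lambda$, $\omega=2p-\varrho$ and $\omega'=2p-2r/\lambda$. For $\Lambda\in[0.48,0.52]$, take orthogonal vectors $g_0,g_1\in\mathbb R^2$ with $|g_0|^2=\Lambda$ and $|g_1|^2=1-\Lambda$. Put $g_{j+2}=-g_j$, so that the $g_j$ form a rhombus with unit sides. Define
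$$w_0=\omega g_1+\varrho g_0,\quad w_1=\omega'g_2,\quad w_2=\omega g_3-\varrho g_2,\quad w_3=\omega'g_0 .$$
The numbers $\alpha_j^\pm=\pm w_j\cdot(g_{j\pm1}-g_j)$ are positive:
$$\alpha_0^\pm=\alpha_2^\mp=\omega(1-\Lambda)\mp\varrho\Lambda,\qquad\alpha_1^\pm=\alpha_3^\pm=\omega'\Lambda .$$
Put $\gamma=\alpha_0^++\alpha_1^-$, $\gamma'=\alpha_0^-+\alpha_3^+$, $m_{ji}=X_i-p_j$ and
$$E_j=2(\alpha_j^++\alpha_j^-)p_j-(1+|w_j|^2)X_j .$$
For positive weights $\kappa_0,\kappa_2$, define
$$\begin{aligned}
c_j&=-E_j+\gamma\kappa_jm_{j1}+\tfrac34m_{j3}\qquad(j=0,2),\\
c_1&=-E_1+\gamma(m_{10}/\kappa_0+m_{12}/\kappa_2),\\
c_3&=-E_3+\tfrac43\gamma'^2(m_{30}+m_{32}).
\end{aligned}$$
Finally, let $\Lambda_*=(2p\omega-1)/(2p\omega+\varrho\omega')=0.4960498\ldots$.

**Lemma 3.** *Let $(\xi_0,\xi_1,\xi_2)\in\Pi$ and $\xi_3=-\xi_0-\xi_1-\xi_2$. There are $\vartheta\in[0,1]$, $\Lambda\in[0.48,0.52]$, and $\kappa_0,\kappa_2$ in a fixed compact subset of $(0,\infty)$, such that*
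$$|\xi|+|\Lambda-\Lambda_*|+|\kappa_0-\lambda|+|\kappa_2-\lambda|=O(\vartheta),\qquad c_0,c_1,c_2\le-c\vartheta,\qquad c_3\le-c .$$

*Proof.* At $\xi=0$, the identity $2E_0+\lambda^2E_1=4\gamma\varrho$ holds for every $\Lambda$. Indeed, both sides are affine in $\Lambda$, and the cases $\Lambda=0,1$ are Eq. (3). The value $\Lambda_*$ solves $E_0=\gamma\varrho$. Hence
$$E_0=E_2=\gamma r\lambda,\qquad E_1=2\gamma r/\lambda\qquad\text{at }\xi=0,\ \Lambda=\Lambda_*. \tag{A1}$$

Write $\Lambda=\Lambda_*+z$ with $0\le z\le0.02$. With coefficients rounded for display,
$$\begin{aligned}
E_j&=0.313268-3.443591\,\xi_j-(2.724379-4.730445\,\xi_j)z\qquad(j=0,2),\\
E_1&=0.320449-3.362789\,\xi_1+(2.661928-4.763208\,\xi_1)z,\\
E_3&=0.907980-3.362789\,\xi_3+(3.494134-4.763208\,\xi_3)z,\\
\gamma&=1.282305-0.249901z,\qquad\gamma'=1.524676+0.238701z .
\end{aligned}$$
On $\Pi$ we have $\xi_3\le0.072$ and $m_{30}+m_{32}=r-\xi_1\le0.199$. Thus $c_3\le-0.665+0.622<0$.

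Let a superscript $0$ denote the exact value at $z=0$. For $j=0,2$, put
$$\bar m_j=\tfrac12(m_{j1}+m_{1j})=r+\tfrac34(\xi_j+\xi_1)\ge0.138,$$
and define the affine functions
$$\hat E_j=E_j^0-\tfrac34m_{j3}-2.838z,\qquad\hat E_1=E_1^0+2.547z .$$
On $\Pi$ they satisfy $\hat E_j\le E_j-\frac34m_{j3}$ and $\hat E_1\le E_1$. Also $\gamma\sqrt{m_{j1}m_{1j}}\le\gamma^0\bar m_j-0.034z$. The function
$$\Phi(\xi,z)=\sum_{j=0,2}\frac{(\gamma^0\bar m_j-0.034z)^2}{\hat E_j}-\hat E_1$$
is convex where $\hat E_0,\hat E_2>0$, and $\Phi(0,0)=0$ by Eq. (A1).

**Table II.** The nonzero vertices of $\Pi$, with a choice of $z$ at each. Values are rounded.

| $(\xi_0,\xi_1,\xi_2)/0.024$ | $z$ | $\hat E_0$ | $\hat E_2$ | $\hat E_1$ | $\Phi$ |
|---|---|---|---|---|---|
| $(-1,\ 47/53,\ -1)$ | 0.02 | 0.3281 | 0.3281 | 0.2998 | −0.0028 |
| $(-1,\ -1,\ -1)$ | 0 | 0.3509 | 0.3509 | 0.4012 | −0.2208 |
| $(2/3,\ -1,\ 2/3)$ | 0 | 0.2582 | 0.2582 | 0.4012 | −0.0386 |
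| $(-1,\ -1,\ 1)$ | 0 | 0.3869 | 0.2036 | 0.4012 | −0.0729 |
| $(-1,\ -1/21,\ 5/21)$ | 0 | 0.3903 | 0.2769 | 0.3243 | −0.0335 |

Write $\xi$ as a convex combination of the six vertices. Let $\vartheta$ be the total weight of the nonzero ones, and take $z$ to be the same combination of the listed values, with $z=0$ at the origin. Then $\hat E_0,\hat E_2\ge0.2$ and $\Phi\le-0.002\vartheta$.

Choose $\kappa_j$ by $\gamma\kappa_jm_{j1}=\hat E_j-c'\vartheta$, where $c'$ is a small constant. Then $c_0,c_2\le-c'\vartheta$, and $c_1\le\Phi+O(c'\vartheta)\le-c'\vartheta$. Equation (A1) gives $\kappa_j=\lambda+O(\vartheta)$. ∎

Apply the lemma at the point of $\Pi$ nearest to the actual masses. At the actual masses, its bounds on $\xi$ and on the $c_j$ hold up to $O(e)$.

For $a\in B_j$, the trial rotation is
$$v_a=\begin{cases}g_j+t_aw_j,&a\text{ main},\\ g_j+\tfrac32\sin t_a\cos t_a\;g_{j+1},&a\text{ stray}.\end{cases}$$
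Define
$$K_{ab}=\cos(\theta_a-\theta_b)\,|v_a-v_b|^2+(\tau_a-\tau_b)\sin(\theta_a-\theta_b).$$
Summed over links, the first term gives the Hessian form on the two coordinates of $v$. The second term sums to zero by equilibrium. Therefore
$$\mathcal K=\sum_{\text{links }ab}x^2K_{ab}\ge0. \tag{A2}$$

### 3. Stray oscillators

In this subsection the implied constants do not depend on $L$.

Let the index $\circ$ mean that the corresponding offset is replaced by zero. For fixed groups and fixed types (main or stray), $K_{ab}$ is a smooth function of $(t_a,t_b)$. Hence
$$K_{ab}=K_{a\circ}+K_{\circ b}-K_{\circ\circ}+O(|t_at_b|).$$
Here $K_{\circ\circ}=-4|g_j|^2$ between $B_j$ and $B_{j+2}$, and $K_{\circ\circ}=0$ otherwise. Over pairs with a stray end, $\sum x^2|t_at_b|=O(U/L)$. So
$$\mathcal K=\mathcal K^\flat+\sum_{\text{stray}}xI_a+O(U/L),\qquad I_a=\sum_{b\sim a}x(K_{a\circ}-K_{\circ\circ}), \tag{A3}$$
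where $\mathcal K^\flat$ is $\mathcal K$ with every $t_a$ replaced by $\tau_a$.

Fix a stray $a\in B_j$, drop its subscript, and put $u=\tan t$. Equilibrium gives
$$W^+-W^-=u(W^0-o)+O(s).$$
Substituting this in $I$,
$$I=u^2\cos t\,\Bigl[W^0-o+\frac{|g_{j+1}|^2}{1+u^2}\Bigl(\tfrac94(W^0-o)-3(W^++W^-)\Bigr)\Bigr]+4|g_j|^2(1-\cos t)\,o+O(s|t|).$$
We have $W^++W^-\ge2.65-W^0-o$ and $W^0\le1.024$. So the first term is at most $f(u)\cos t$, where
$$f(u)=u^2\Bigl(1.024-\frac{1.23}{1+u^2}\Bigr).$$

For $|u|\le0.44$ we have $f(u)\le-u^2/200$.

For $0.44\le|u|\le1$, the function $f(u)+u^2/200$ is convex in $|u|$. Checking the endpoints shows that it is at most $0.9(|u|-0.42)$. In this range opposite links are forced, because
$$2.048\ge2\max(W^+,W^-)\ge2.65-(1-|u|)W^0-(1+|u|)o-O(s)$$
gives $2o\ge|u|-0.42-O(s)$.

In both cases,
$$I\le-ct^2+\chi(t)\,o+O(s|t|),\qquad\chi(t)=4|g_j|^2(1-\cos t)+1.8\cos t\;\mathbf 1_{|u|>0.44}.$$
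Now $0\le\chi\le4|g_j|^2-0.08$ and $\chi(t)=O(t^2)$. On an opposite link it follows that
$$\chi(t_a)+\chi(t_b)\le4|g_j|^2-0.04+O(|t_at_b|),$$
since either one term is at most $0.04$ or both offsets are bounded away from zero. Thus
$$\sum_{\text{stray}}xI_a\le-cU+\sum_{\text{opposite links}}x^2\bigl(4|g_j|^2-0.04\bigr)+O(U/L). \tag{A4}$$

Our choice of rotation gives $\sum_a\sin4t_a=0$. Hence $|\sum_jT_j|=O(Ls^3+U/(Ls))$, and
$$\Bigl(\sum_jT_j\Bigr)^2=O(L^2s^6+U/L^2). \tag{A5}$$
Fix $L$ so large that the errors proportional to $U$ in Eqs. (A3)–(A5) total at most $cU/2$.

### 4. Main oscillators and absorption

Put $d=\tau_a-\tau_b$. In $\mathcal K^\flat$, the three kinds of link contribute as follows.

- An opposite link contributes $-4|g_j|^2+O(s)$.
- A link inside $B_j$ contributes $(1+|w_j|^2)d^2+O(s^4)$.
- A link from $a\in B_j$ to $b\in B_{j+1}$ contributes
$$-2\alpha_j^+\tau_a^2-2\alpha_{j+1}^-\tau_b^2+2(\alpha_j^++\alpha_{j+1}^-)\tau_a\tau_b+\Bigl[d\,|\tau_aw_j-\tau_bw_{j+1}|^2+\tfrac13d^3\Bigr]+O(s^4). \tag{A6}$$

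For the terms inside groups, and for the term in $\tau_a\tau_b$, write the sum over links as the sum over all pairs minus the sum over missing links.

The sums over all pairs give $\sum_j(1+|w_j|^2)X_jS_j$, plus
$$2(T_0+T_2)(\gamma T_1+\gamma'T_3)-\sum_j(1+|w_j|^2)T_j^2\le\Bigl(\sum_jT_j\Bigr)^2-\tfrac12\sum_jT_j^2 .$$
To see this inequality, write the first term as
$$(\gamma+\gamma')(T_0+T_2)(T_1+T_3)+(\gamma'-\gamma)(T_0+T_2)(T_3-T_1),$$
and use $\gamma+\gamma'<4$ and $0<\gamma'-\gamma<\frac12$.

Missing links inside groups contribute at most $-\mathcal D$. For a missing link from $a\in B_j$, $j\in\{0,2\}$, to an adjacent group, use
$$\begin{aligned}
-2\gamma\tau_a\tau_b&=\gamma\kappa_j\tau_a^2+\frac\gamma{\kappa_j}\tau_b^2-\frac\gamma{\kappa_j}(\kappa_j\tau_a+\tau_b)^2&&(b\in B_1),\\
-2\gamma'\tau_a\tau_b&\le\tfrac34\tau_a^2+\tfrac43\gamma'^2\tau_b^2&&(b\in B_3).
\end{aligned}$$
Let $\mathcal M_\kappa$ be $\mathcal M$ with $\kappa_j$ in place of $\lambda$. The negative squares contribute at most $-c\mathcal M_\kappa$.

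The resulting coefficient of $x\tau_a^2$ is affine and decreasing in $W_a^\pm$. It equals $c_j$ when $W_a^\pm=p_j$. By Eq. (7), for main $a$ it is at most
$$c_j+b_j\tau_a+O\bigl(o_a+|T_j|+s^2+U/s\bigr),$$
where $b_j$ is $X_j/2$ times the coefficient of $W_a^+$ minus that of $W_a^-$.

The cubic terms are $\sum_jb_j\sum_{B_j}x\tau_a^3$ and the brackets in Eq. (A6). Evaluate their coefficients at $\xi=0$, $\Lambda=\Lambda_*$, $\kappa_j=\lambda$. This costs $O((\vartheta+e)s^3)$. At that point $b_1=b_3=0$ and $b_2=-b_0$. Moreover,
$$|w_0|=|w_2|,\qquad w_0\cdot w_i=w_2\cdot w_i\quad(i=1,3),$$
and the cuts joining $B_i$ to $B_0$ and to $B_2$ have opposite orientations. So the cubic terms have the form $\mathcal C_0-\mathcal C_2$.

Combining these bounds with Eqs. (A2)–(A5) and Lemma 3,
$$c\Bigl[\vartheta(S_0+S_1+S_2)+S_3+\sum_jT_j^2+U+\Omega+\mathcal D+\mathcal M_\kappa\Bigr]\le\mathcal C_0-\mathcal C_2+O\Bigl(es^2+\vartheta s^3+s^2\sum_j|T_j|+sU+s\Omega\Bigr).$$
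Since $\sum_jS_j+U=s^2$, the bracket is at least $\vartheta s^2$. For small $s$, Young's inequality lets the left side absorb every error except $O(\eta s^2+s^4)$. Finally, $|\xi|=O(\vartheta+e)$ and $\mathcal M\le2\mathcal M_\kappa+O(\vartheta s^2)$. This proves Eq. (8). ∎

## Appendix B: Proof of Proposition 2

The symbols $s$ and $\eta$ are redefined in this Appendix.

### 1. Parameters

Let $Q$ be the first continued-fraction denominator of $\lambda$ with $Q\ge n^{1/5}$. By Eq. (4), consecutive denominators $Q'<Q''$ satisfy $Q''=O(Q'^{\,1+\varepsilon})$. Hence $Q=O(n^{(1+\varepsilon)/5})$. Put
$$J=\lceil Q\log n\rceil,\qquad\eta=(Q/n)\log^2n .$$
Let $N$ be an even integer nearest to $(n-9J)/(3+p-\eta)$, and set
$$R=4N-n+9J,\quad r'=R/N,\quad p'=1-r',\quad s=Q/N,\quad s_1=J/N .$$
Then $r'=r+\eta+O(1/n)$, $s=o(s_1)$ and $s_1=o(\eta)$.

As $k$ runs through any $Q$ consecutive integers, $\lambda k$ modulo one visits every arc of length $3/Q$. So there are integer pairs with
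$$\begin{aligned}
k_1&\in[100Q,101Q],&l_1-\lambda k_1&\in[200/Q,\,203/Q],\\
k_2&\in[200Q,201Q],&l_2-\lambda k_2&\in[-103/Q,\,-100/Q].
\end{aligned}$$
Double both pairs, so that the $l_i$ are even. Put $k_{-i}=-k_i$ and $l_{-i}=-l_i$.

For class sizes $N_{-i}=N_i$ with $N_1+N_2=N/2$, write $\langle f\rangle=\sum_{i=\pm1,\pm2}N_if_i/N$. The products $k_i(l_i-\lambda k_i)$ for $i=1,2$ are bounded and have opposite signs. Their magnitudes differ by less than 4%. Hence $\langle k(l-\lambda k)\rangle$ vanishes at a real value $N_1=wN$ with $0.24<w<0.26$.

Define
$$\Gamma=\tfrac12\langle p'l^2-2r'kl\rangle .$$
Since $p\lambda^2-2r\lambda>1$, we have $\Gamma\asymp Q^2$. Also $\Gamma$ is affine in $N_1$, with slope of exact order $Q^2/N$. We can therefore choose integers $N_1=wN+O(N/Q^2)$ and $D\asymp Q^2$ such that
$$D=\Gamma-\tfrac{128}9NJs^2+O(Q^2/N). \tag{B1}$$
For this choice, $\langle k(l-\lambda k)\rangle$ and $\langle(l-\lambda k)^2\rangle$ are $O(Q^{-2})$. Put $\sigma^2=\langle k^2\rangle/N^2\asymp s^2$. Because $Q^5\ge n$,
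$$\langle kl\rangle/N^2=\lambda\sigma^2+O(s^3),\qquad\langle l^2\rangle/N^2=\lambda^2\sigma^2+O(s^3). \tag{B2}$$

### 2. The graph

The graph has a mirror symmetry $a\mapsto\bar a$. Its vertices are arranged as follows.

- $B_0$ has four classes $P_i$ of sizes $N_i$, and $B_2=\bar B_0$.
- $B_1$ has four classes $P_i'$ of sizes $N_i$. The mirror exchanges $P_i'$ and $P_{-i}'$.
- $B_3$ has the remaining $N-R+9J$ vertices. It consists of classes $Z_1,\dots,Z_8$ of size $J$, their disjoint mirror images, and a set $Z_0$ that the mirror fixes pointwise.

Write $Z=Z_1\cup\dots\cup Z_8$. Mark $D$ vertices of $B_0$. For $a\in P_i$, put $k(a)=k_i+1$ if $a$ is marked and $k(a)=k_i$ otherwise. The links are the following, together with their mirror images.

1. The sets $B_0$, $B_1$ and $Z_0$ are cliques.
2. Each vertex of $Z_m$ has $Nu_m$ neighbors in $Z_0$, for $m=1,\dots,8$. The numbers $u_m=\frac34+o(1)$ are chosen at the end.
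3. All links between $B_0$ and $B_1$ are present, except for an $(R-l_i/2)$-regular bipartite graph between $P_i$ and $P_i'$ for each $i$.
4. Between $B_0$ and $B_3$, start with all links. Delete those between $\bar Z$ and a fixed set of $Q$ vertices of $B_0$. Then delete links from each $a\in P_i$ to $Z_0$ until $a$ misses exactly $9J+k(a)-l_i/2$ vertices of $B_3$. Run cyclically through $Z_0$, so that each of its vertices loses $O(J)$ links.

Vertices of $B_3$ have degree at least $2.7N$, and all others have degree $(1+2p')N+O(Q)$. Thus
$$\delta\ge\mu_0n-O(Q\log^2n)\ge\mu_0n-n^{1/5+\varepsilon}.$$

For every vertex $a$, let $k(a)$ be its number of neighbors in the next group minus the number in the previous group. This agrees with the definition on $B_0$. It equals $-l_i$ on $P_i'$, $Q$ on $Z$, and $0$ on $Z_0$.

### 3. Balancing all torques but one

We look for phases $j\pi/2+t_a$ on $B_j$ with $t_{\bar a}=-t_a$. Offsets and torques then vanish on $Z_0$, and the offsets have mean zero on $B_1$. Prescribe the mean offset $\phi=O(s^2)$ on $B_0$.

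The torque on $a$, divided by $N$, is
$$\frac{k(a)}N+\mathcal N_a(t)-\begin{cases}t_a-\phi,&a\in B_0,\\ t_a,&a\in B_1,\\ u_mt_a,&a\in Z_m .\end{cases}$$
Here $\mathcal N$ is analytic. In the maximum norm it has size $O(\|t\|^2)$ and derivative $O(\|t\|)$.

Require the torque to be constant on $B_0$ and zero on $B_1\cup Z$. Solving for the linear terms gives a contraction on a ball of radius $O(s)$. Its fixed point is
$$t_a=\frac{k(a)}N+O(s^2)\quad(a\in B_0\cup B_1),\qquad t_a=\frac s{u_m}+O(s^2)\quad(a\in Z_m). \tag{B3}$$
The same argument works for complex $u_m$ with $|u_m-\frac34|<\frac14$. The solution is analytic in $\phi$ and $u$.

What remains is the total torque on $B_0$,
$$F(\phi,u)=\sum_{\text{links }B_0B_1}\cos(t_a-t_b)-\sum_{\text{links }B_0B_3}\cos(t_a-t_b).$$
The first sum has $\sum_{B_0}k(a)=D$ more terms than the second. By Eq. (B3), up to errors $O(N^2s^3)$,
$$\sum_{\text{links }B_0B_1}(t_a-t_b)^2=\langle p'(k^2+l^2)-2r'kl\rangle,\qquad\sum_{\text{links }B_0B_3}(t_a-t_b)^2=p'\langle k^2\rangle+2NJs^2\sum_mu_m^{-2}.$$
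The marked vertices change these sums by $O(Ds)=O(N^2s^3)$. Using Eq. (B1),
$$\Psi(\phi,u):=\frac{F(\phi,u)}{NJs^2}=\sum_{m=1}^8\Bigl(u_m^{-2}-\frac{16}9\Bigr)+O(s/s_1), \tag{B4}$$
uniformly on the complex polydisc. The function $\Psi$ is exactly symmetric in $u_1,\dots,u_8$, because the eight classes have equal sizes and identical neighbors outside $Z_0$.

### 4. The Hessian

Let $H$ be the Hessian form of $V$ at the state (B3), with real $u_m=\frac34+o(1)$. Write a displacement as $f_a=f_j+y_a$ on $B_j$, where $y$ has mean zero on each group. Put $\Delta_j=f_{j+1}-f_j$. Define
$$Y_j=\frac1{N^2}\sum_{\substack{a\in B_j,\ b\in B_{j+1}\\ a\sim b}}\sin(t_a-t_b),$$
and, for $a\in B_j$,
$$\zeta_a=\frac{\Delta_j}N\sum_{\substack{b\in B_{j+1}\\ b\sim a}}\sin(t_a-t_b)+\frac{\Delta_{j-1}}N\sum_{\substack{b\in B_{j-1}\\ b\sim a}}\sin(t_a-t_b).$$

The groups $B_0,B_1,B_2$ are cliques of size $N$. The graph inside $B_3$ has at most $0.83N$ vertices and minimum degree at least $0.74N$. By Fiedler's bound [13], its Laplacian gap is at least $2(0.74N)-0.83N>0.6N$. Therefore
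$$\frac{H(f)}{N^2}\ge\sum_jY_j\Delta_j^2-\frac2N\sum_a\zeta_ay_a+\frac{1-O(s)}N\sum_{a\notin B_3}y_a^2+\frac1{2N}\sum_{a\in B_3}y_a^2. \tag{B5}$$

A vertex $a\in P_i$ has $p'N+l_i/2$ neighbors in $B_1$ and $p'N+l_i/2-k(a)$ in $B_3$. A vertex of $P_i'$ has $p'N+l_i/2$ neighbors in $B_0$. Equations (B2) and (B3) then give, up to $O(s_1s^2)$,
$$Y_0=Y_1=\sigma^2Y,\qquad Y_2=Y_3=\sigma^2Y',$$
where
$$Y=\frac{\lambda+\lambda^2}2+\frac{p'\phi}{\sigma^2},\qquad Y'=1-\frac\lambda2-\frac{p'\phi}{\sigma^2}.$$

Similarly, up to $O(s_1s|\Delta|)$,
$$\zeta_a=\frac{(p'k_i-r'l_i)\Delta_0+p'k_i\Delta_3}N\ \text{ on }P_i,\qquad\zeta_a=-\frac{(p'l_i-r'k_i)(\Delta_0+\Delta_1)}N\ \text{ on }P_i' .$$
There is an additional error $O(|\Delta|/N)$ at marked vertices, and the mirror formula holds on $B_2$. On the light group, $N^{-1}\sum_{B_3}\zeta_a^2=O(s_1s^2|\Delta|^2)$.

Put $A=p'-r'\lambda$ and $B=p'\lambda-r'$. Completing the squares in Eq. (B5) and using Eq. (B2),
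$$\frac{H(f)}{N^2}\ge\sigma^2\hat H(\Delta)-O(s_1s^2|\Delta|^2)+\frac sN\sum_ay_a^2,$$
where
$$\hat H=Y(\Delta_0^2+\Delta_1^2)+Y'(\Delta_2^2+\Delta_3^2)-(A\Delta_0+p'\Delta_3)^2-(A\Delta_1+p'\Delta_2)^2-B^2(\Delta_0+\Delta_1)^2 .$$
Since $\sum_j\Delta_j=0$, we may write $\Delta=(z_1+z_2,\ z_1-z_2,\ -z_1-z_3,\ -z_1+z_3)$. Using $Y+Y'=1+\lambda^2/2$,
$$\hat H=\bigl[2+\lambda^2-2r'^2\lambda^2-4B^2\bigr]z_1^2+2\bigl[Yz_2^2+Y'z_3^2-(Az_2+p'z_3)^2\bigr].$$

The first bracket vanishes at $r'=r$, by Eq. (3). Its derivative there is $8B(1+\lambda)-4r\lambda^2>0$. So it is at least $c\eta$.

For the second bracket, Cauchy–Schwarz gives, when $Y,Y'>0$,
$$(Az_2+p'z_3)^2\le\Bigl(\frac{A^2}Y+\frac{p'^2}{Y'}\Bigr)(Yz_2^2+Y'z_3^2).$$
Choose $\phi_0=O(s^2)$ so that $Y/Y'=A/p'$. This choice does not involve $u$. It minimizes the first factor on the right, and by Eq. (3) the minimum is
$$\frac{2(2p'-r'\lambda)^2}{2+\lambda^2}\le1-c\eta .$$
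Moving $\phi$ away from $\phi_0$ raises the factor by $O((\phi-\phi_0)^2/s^4)$. Since $s_1=o(\eta)$, there is a constant $c'>0$ such that
$$\frac{H(f)}{N^2}\ge c\eta s^2|\Delta|^2+\frac sN\sum_ay_a^2\qquad\text{whenever }|\phi-\phi_0|\le c'\sqrt\eta\,s^2. \tag{B6}$$

### 5. Tuning the last torque

Fix $\phi=\phi_0$. By Cauchy's estimates, the error in Eq. (B4) and its derivatives in $u$ are $o(1)$ near $u_m=\frac34$. So there is a multiple $u_*=\frac34+o(1)$ of $1/N$ at which
$$\Psi_*=\Psi(\phi_0,u_*,\dots,u_*)$$
is nonpositive and of size $O(1/N)$.

Now give the eight classes the values $u_*\pm j_i/N$, for $i=1,\dots,4$. By symmetry, $\Psi$ is even in each $j_i$ and invariant under their permutations. Hence
$$\Psi=\Psi_*+\frac b{N^2}\sum_{i=1}^4j_i^2+O\bigl(|j|^4/N^4\bigr),\qquad b=6u_*^{-4}+o(1).$$
By Lagrange's theorem, choose integers $j_i$ with
$$\sum_ij_i^2=\lfloor-N^2\Psi_*/b\rfloor=O(N).$$
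Every $Nu_m$ is then an integer, and $\Psi=O(N^{-2})$. This completes the definition of the graph and gives
$$F(\phi_0,u)=O(s_1s^2).$$

Let $E(\phi)$ be the energy of the state (B3) on this graph. The gradient of $V$ there is $-F/N$ on $B_0$, $F/N$ on $B_2$, and zero elsewhere. The vector $\partial_\phi t$ has group means $(1,0,-1,0)$, and $\partial_\phi^2t$ has group means zero. So, on the interval in Eq. (B6),
$$E'=-2F,\qquad E''=H(\partial_\phi t)\ge cN^2\eta s^2 .$$
Between $\phi_0$ and either end of that interval, $E'$ changes by at least a constant times
$$N^2\eta^{3/2}s^4=(Q^2\sqrt\eta)\,\eta s^2\ge\eta s^2 .$$
The last step uses $Q^5\ge n$. Since $E'(\phi_0)=o(\eta s^2)$, the derivative $E'$ vanishes somewhere in the interval.

At that point $F=0$, so the state is an exact equilibrium. It occupies all four sectors, so it is nonsynchronous. By Eq. (B6), its Hessian is positive on every nonconstant displacement. ∎
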